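# A Sharp Limit on Budgeted Control of Opinion Dynamics over Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner steers the opinions in a Friedkin–Johnsen network towards a target through costly interventions. Paul, Cruz Juarez, Deshmukh and Savla give a control law whose guaranteed error decays exponentially with the budget. We study how much better any law can do. Let $m$ be the total intensity of the interventions and $p<1$ their peak intensity, both averaged over the agents by centrality. On every fixed, connected, undirected network, the worst-case relative error after $T$ rounds is at least $(1+\frac{m}{(1-p)T})^{-T}\ge e^{-m/(1-p)}$. This bound is sharp. It allows interventions of full strength, and it does not depend on the size or mixing time of the network. When the horizon is unrestricted and the cost-effective agents hold a share $\alpha$ of the centrality, it determines the minimum budget to within a factor $1-\alpha$. Symmetry cannot be dropped: on a large enough ring with an arbitrarily small directional bias, any prescribed accuracy is reached at a bounded cost per agent.

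## I. INTRODUCTION

This paper concerns the least budget with which a planner can bring a social network close to a desired opinion. A planner who promotes a diet or a health measure can pay to persuade everybody directly. Alternatively, it can repeatedly persuade a few receptive agents and let them influence the rest. The second option leaves much freedom in timing, and we ask how much that freedom is worth.

Paul et al. [1] study a discrete-time form of a model of Fontan et al. [2]. Their law moves all agents at a common rate. It certifies relative error $\epsilon$ at cost $S\log(1/\epsilon)$, where $S$ is the sum of the inverse susceptibilities. Their evidence for near-optimality is numerical. Morărescu et al. [3] allocate capped campaigns in a related consensus model. They treat single campaigns and campaigns separated by long waits, and show that central agents should be served first.

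A converse must cover all schedules, including those that exploit transients. This amounts to a lower bound on the probability that a stationary Markov chain avoids a sequence of sets. The standard tools leave a gap:

- The union bound is void once the sets have total mass one.
- Jensen's inequality is void as soon as one intervention has full strength.
- The spectral argument of [4] requires a fixed set and equally spaced times.
- The bounds for expander walks [5] and from reverse hypercontractivity [6, Thm. 1.14] require quantitative mixing.
- The moving-target theorem of [7] is an upper bound.

We know of no earlier exponential lower bound for arbitrary sets and times that is free of mixing assumptions.

**Contributions.** (1) For fixed undirected networks we prove a sharp lower bound on the worst-case error of every admissible input with $p<1$. It yields an avoidance inequality for reversible continuous-time Markov chains. (2) We deduce a lower bound on the budget. With unrestricted horizon, it is within a factor $1-\alpha$ of the optimum on every undirected network, where $\alpha$ is the centrality of the cost-effective agents. For any centralities and susceptibilities, some undirected network attains it up to explicit additive terms. (3) We construct directed and time-varying networks on which the error bound fails.

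Section II states the model. Section III proves the error bound, and Section IV applies it to the budget. Section V gives the counterexamples, and Section VI lists open questions.

## II. PRELIMINARIES

**Opinion Dynamics Model.** As in [1], the opinions of $N\ge2$ agents follow

$$x(t)=V\big[(I-HU(t))\,x(t-1)+HU(t)\,\mathbf d\big],\qquad V=(\Lambda L+I-\Lambda)^{-1}(I-\Lambda).\tag{1}$$

Here $\mathbf d=d\mathbf 1$ is the target, $H=\mathrm{diag}(h_i)\succ0$ holds the susceptibilities to the planner, and $U(t)=\mathrm{diag}(u(t))$. We assume $\Lambda=\mathrm{diag}(\lambda_i)$ with $0<\lambda_i<1$. The Laplacian is

$$(Lx)_i=\mu_i^{-1}\sum_jw_{ij}(x_i-x_j),$$

where $\mu_i>0$ and the weights $w_{ij}\ge0$ define a strongly connected graph. The network is *undirected* if $w_{ij}=w_{ji}$.

Write $Q=(I-\Lambda)^{-1}\Lambda L$. Then $V=(I+Q)^{-1}=\int_0^\infty e^{-s}e^{-sQ}ds$ is row-stochastic with positive entries. Hence $V^t\to\mathbf 1\pi^\top$ for a positive probability vector $\pi$, the *centrality*. On an undirected network $\pi_i\propto\mu_i(1-\lambda_i)/\lambda_i$, and

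$$\pi_i(Qx)_i=\sum_jg_{ij}(x_i-x_j),\qquad g_{ij}=g_{ji}\ge0,\tag{2}$$

with $g$ proportional to $w$. Conversely, every positive probability vector $\pi$ and connected symmetric $g$ arise in this way. Take $w=g$, $\mu_i=\sum_jg_{ij}$ and $\lambda_i=\mu_i/(\mu_i+\pi_i)$.

**Error.** An input is *admissible* if all intensities $r_i(t)=h_iu_i(t)$ lie in $[0,1]$. Put $A(t)=V(I-HU(t))$. The deviation $x'(t)=x(t)-\mathbf d$ obeys $x'(t)=A(t)x'(t-1)$. Define

$$f(t)=A(t)\cdots A(1)\mathbf 1,\qquad f(0)=\mathbf 1,\qquad \varepsilon_u(T)=\|f(T)\|_\infty .$$

The matrices are nonnegative, so $\varepsilon_u(T)$ is the worst-case value of $\|x'(T)\|_\infty/\|x'(0)\|_\infty$. Every initial consensus other than $\mathbf d$ attains it.

If all initial opinions lie on one side of $d$, then $|x_i'(T)|\ge f_i(T)\min_j|x_j'(0)|$. From such initial states, our bounds therefore apply to the inputs produced by any feedback or learning algorithm.

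**Cost and Intensity.** The cost is $c_u(T)=\sum_i\sum_{t=1}^Tu_i(t)$. Let $m_i=\sum_tr_i(t)$ and $p_i=\max_tr_i(t)$, and set

$$m=\sum_i\pi_im_i,\qquad p=\sum_i\pi_ip_i,\qquad S=\sum_i\frac1{h_i},\qquad\gamma=\max_i\pi_ih_i .$$

Thus $m\le\gamma\,c_u(T)$. If the planner only ever addresses a set $B$, then $p\le\pi(B)$.

The mean error $\pi^\top f(T)$ equals $\mathbb E\prod_t(1-r_{X_t}(t))$ for a Markov chain with all marginals $\pi$. On any network, the union bound and Jensen's inequality give

$$\pi^\top f(T)\ge1-m,\qquad \pi^\top f(T)\ge\prod_{i,t}(1-r_i(t))^{\pi_i}.\tag{3}$$

Neither says anything when $m\ge1$ and some $r_i(t)=1$.

**Problem Statement.** We seek (1) a lower bound on $\varepsilon_u(T)$ that remains useful in this regime, and (2) the minimum budget

$$C^*(\epsilon)=\inf\{c_u(T):\ T\ge1,\ u\text{ admissible},\ \varepsilon_u(T)\le\epsilon\},\qquad0<\epsilon<1.$$

## III. ANALYSIS OF SYSTEM DYNAMICS

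We will multiply the equation of each agent by a weight and sum over agents and rounds. The classical weight is $1/f_i(t)$, as in Moser's logarithmic estimate [8]. It charges $-\log(1-r)$ for an intervention of intensity $r$, which is infinite at $r=1$.

Our weight is built from a nonincreasing fit to the agent's whole trajectory. The fit is an isotonic regression [9], with a loss chosen so that the charge becomes $r$.

### A. A Multiplier for Error Trajectories

Fix $T\ge1$ and $D\ge0$. A *trajectory* is a positive scalar sequence $(f_0,\dots,f_T)$ with $f_0=1$ and $f_T\le e^{-D}$. Let

$$\mathcal C=\{v:\ 0=v_0\ge v_1\ge\dots\ge v_T=-D\},\qquad
\rho(z)=\begin{cases}e^z-1-z,&z\le0,\\ z,&z\ge0.\end{cases}$$

The function $\rho$ is convex. Its subdifferential is $\{e^z-1\}$ for $z<0$, is $[0,1]$ at $z=0$, and is $\{1\}$ for $z>0$.

Given a trajectory, choose $v$ minimizing $\sum_{t=1}^{T-1}\rho(\log f_t-v_t)$ over the compact convex set $\mathcal C$. Put $y_t=f_te^{-v_t}$.

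At a minimizer of a finite convex function over a convex set, the negative of some subgradient is normal to the set [10, Thm. 27.4]. So there are $\sigma_t\in\partial\rho(\log y_t)$, for $1\le t<T$, with

$$\sum_t\sigma_t(\tilde v_t-v_t)\le0\qquad\text{for all }\tilde v\in\mathcal C.\tag{4}$$

Set $\sigma_0=0$ and $\sigma_T=y_T-1$. These also lie in $\partial\rho(\log y_t)$, because $y_0=1$ and $y_T\le1$. They contribute nothing to (4).

Write $\sigma_t=b_t-a_t$, where $a_t=\max(-\sigma_t,0)$ and $b_t=\max(\sigma_t,0)$. Checking the cases $y_t<1$, $y_t=1$ and $y_t>1$ gives

$$a_t,b_t\in[0,1],\qquad a_tb_t=0,\qquad y_t\ge1-a_t,\qquad(1-b_t)y_t=1-a_t-b_t.\tag{5}$$

The *multiplier* of the trajectory is

$$\psi_t=(1-b_t)e^{-v_t}.$$

**Lemma 1 (Monotonicity).** *Any two trajectories $f,\tilde f$ with the same $T$ and $D$ satisfy*

$$\sum_{t=1}^T(\psi_t-\tilde\psi_t)(f_t-\tilde f_t)\le0.$$

*Proof.* Adding (4) for the two trajectories gives $\sum_t(\sigma_t-\tilde\sigma_t)(v_t-\tilde v_t)\ge0$. Fix $t$, drop the index, and put $\Delta=v-\tilde v$. It suffices to show that

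$$(\psi-\tilde\psi)(f-\tilde f)\le-\Delta(\sigma-\tilde\sigma).\tag{6}$$

Both sides are unchanged when the trajectories are swapped, so assume $\Delta\ge0$.

Let $P=(1-b)(1-\tilde a)$ and $\tilde P=(1-\tilde b)(1-a)$. By (5),

$$\psi f=1-a-b,\qquad\tilde\psi\tilde f=1-\tilde a-\tilde b,\qquad\psi\tilde f\ge Pe^{-\Delta},\qquad\tilde\psi f\ge\tilde Pe^{\Delta}.$$

Expanding the two products gives

$$P+\tilde P=\psi f+\tilde\psi\tilde f+\tilde ab+a\tilde b,\qquad P-\tilde P=-(\sigma-\tilde\sigma)+\tilde ab-a\tilde b.$$

Put $E=e^\Delta-1-\Delta$, so that $E\ge\Delta^2/2\ge\max(\Delta-1,0)$. Using $e^{-\Delta}\ge1-\Delta$, we obtain

$$\begin{aligned}(\psi-\tilde\psi)(f-\tilde f)&\le\psi f+\tilde\psi\tilde f-P(1-\Delta)-\tilde P(1+\Delta+E)\\
&=-\Delta(\sigma-\tilde\sigma)-(1+\Delta)a\tilde b+\big[(\Delta-1)\tilde ab-\tilde PE\big].\end{aligned}$$

If $\tilde ab=0$, the bracket is nonpositive. If $\tilde ab>0$, then $a=\tilde b=0$, so $\tilde P=1$. The bracket is then at most $\max(\Delta-1,0)-E\le0$. This proves (6). ∎

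**Lemma 2 (Balance along one trajectory).** *Let $\delta_t=v_{t-1}-v_t\ge0$. For all $r_1,\dots,r_T\in[0,1]$,*

$$\sum_{t=1}^T\psi_t\big(f_t-(1-r_t)f_{t-1}\big)\le\sum_{t=1}^T\big[r_t-(1-r_t)(e^{\delta_t}-1)\big].$$

*Proof.* We first show that

$$\delta_t>0\quad\Longrightarrow\quad b_t=0\ \text{ and }\ a_{t-1}=0.\tag{7}$$

Suppose $\delta_t>0$. If $t<T$, we can raise $v_t$ slightly without leaving $\mathcal C$, so (4) gives $\sigma_t\le0$. If $t>1$, we can lower $v_{t-1}$ slightly, so $\sigma_{t-1}\ge0$. The endpoint cases follow from $\sigma_T\le0=\sigma_0$.

By (5), $\psi_tf_t=1-a_t-b_t$ and $\psi_tf_{t-1}\ge(1-b_t)(1-a_{t-1})e^{\delta_t}$. If $\delta_t=0$, the last product is at least $1-b_t-a_{t-1}$. If $\delta_t>0$, it equals $e^{\delta_t}$ by (7). In both cases

$$\psi_t(f_t-f_{t-1})\le a_{t-1}-a_t-(e^{\delta_t}-1).$$

We also have

$$\psi_tf_t\le a_{t-1}-a_t+1.$$

Combine these two inequalities with weights $1-r_t$ and $r_t$, and sum over $t$. The terms $a_{t-1}-a_t$ add up to $-a_T\le0$. ∎

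### B. Lower Bound on the Error

**Theorem 1.** *On an undirected network, every admissible input with $p<1$ satisfies*

$$\varepsilon_u(T)\ge\Big(1+\frac{m}{(1-p)T}\Big)^{-T}\tag{8}$$

*and*

$$\varepsilon_u(T)\ge\pi^\top f(T)\ge\exp\Big(-\frac m{1-p}\Big).\tag{9}$$

*Proof.* Some agent has $p_i<1$, and $V$ has positive entries. By induction, all $f_j(t)$ are positive.

Put $D=-\log\varepsilon_u(T)\ge0$. Each $f_i(\cdot)$ is then a trajectory. Let $\psi_i(t)$ and $\delta_i(t)$ be its multiplier and the decrements of its fit.

From $(I+Q)f(t)=(I-HU(t))f(t-1)$ and (2),

$$\pi_i\big[f_i(t)-(1-r_i(t))f_i(t-1)\big]=-\sum_jg_{ij}\big(f_i(t)-f_j(t)\big).$$

Multiply by $\psi_i(t)$ and sum over $i$ and $t$. Since $g$ is symmetric and constant in time, the right side becomes

$$-\frac12\sum_{i,j}g_{ij}\sum_{t=1}^T\big(\psi_i(t)-\psi_j(t)\big)\big(f_i(t)-f_j(t)\big).$$

This is nonnegative by Lemma 1. Applying Lemma 2 to the left side gives

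$$m\ge\sum_i\pi_i(1-p_i)\sum_{t=1}^T\big(e^{\delta_i(t)}-1\big)\ge(1-p)\,T\big(e^{D/T}-1\big).$$

The last step uses convexity and $\sum_t\delta_i(t)=D$. Rearranging proves (8).

In particular, $\varepsilon_u(T)\ge e^{-m/(1-p)}$ for every horizon. Now append $s$ rounds with zero input. This leaves $m$ and $p$ unchanged, and $f(T+s)\to(\pi^\top f(T))\mathbf 1$ as $s\to\infty$. This proves (9). ∎

*Remark 1 (Equality).* The constant-rate law $u_i=r/h_i$ of [1] has $p=r$, $m=rT$ and error $(1-r)^T$. It attains (8) on every network, for every $T$ and every $r<1$.

**Corollary 1 (Avoiding a sequence of sets).** *Let $(X_t)$ be a stationary, irreducible, reversible continuous-time Markov chain on a finite set, with stationary law $\pi$. Let $0\le t_1<\dots<t_k$, and let $B_1,\dots,B_k$ be sets that do not cover the state space. Then*

$$\mathbb P\big(X_{t_j}\notin B_j\text{ for all }j\big)\ge\exp\left(-\frac{\sum_j\pi(B_j)}{1-\pi\big(\bigcup_jB_j\big)}\right).$$

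*Proof.* The generator is $-Q$ with $Q$ as in (2). For large $n$, apply (9) to $V=(I+Q/n)^{-1}$. Use intensity one on $B_j$ in round $1+\lfloor nt_j\rfloor$, and zero otherwise.

Let $Z_j$ be the diagonal matrix that zeroes the coordinates in $B_j$. As $n\to\infty$, the mean error tends to

$$\pi^\top Z_ke^{-(t_k-t_{k-1})Q}Z_{k-1}\cdots e^{-(t_2-t_1)Q}Z_1\mathbf 1.$$

By reversibility, this is the stated probability. ∎

The same limit works for fractional intensities. So (9) also holds for the impulsive consensus model of [3] on connected undirected graphs, with arbitrary times between campaigns.

## IV. FEASIBILITY ANALYSIS OF COST AND ACCURACY

From now on $D=\log(1/\epsilon)$, and $i_*$ is an agent with $\pi_{i_*}h_{i_*}=\gamma$. Define

$$F(\epsilon)=\sum_i\min\Big\{\frac1{h_i},\ \frac{\pi_iD}{\gamma}\Big\}.$$

The first entry is the price of persuading agent $i$ directly. The second is the price of persuading it through the network.

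**Theorem 2 (Minimum budget).** *Let $0<\epsilon<1$.*

*(a) On every network, directed or not,*

$$\frac{1-\epsilon}\gamma\le C^*(\epsilon)\le\min\Big\{(1-\epsilon)S,\ \frac D\gamma\Big\}.$$

*(b) On every undirected network,*

$$C^*(\epsilon)\ge\sum_i\min\Big\{\frac1{h_i}-\frac{\pi_i}\gamma,\ \frac{\pi_iD}\gamma\Big\}\ge F(\epsilon)-\frac1\gamma.$$

*(c) For every $\pi$, $H$ and $\epsilon$, some undirected network with centrality $\pi$ has $C^*(\epsilon)\le F(\epsilon)+D/h_{i_*}$.*

*Proof.* (a) The lower bound follows from (3) and $m\le\gamma c_u(T)$. One round with all intensities equal to $1-\epsilon$ gives error $\epsilon$ at cost $(1-\epsilon)S$.

For the bound $D/\gamma$ we use long waits, as in [3]. Choose an integer $k\ge D/\pi_{i_*}$, and give agent $i_*$ a series of $k$ pulses of intensity $D/(k\pi_{i_*})$. The cost is $D/\gamma$. As the wait after each pulse grows, the error tends to $(1-D/k)^k<\epsilon$. Finite waits therefore suffice.

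(b) An input with error at most $\epsilon$ has $m\ge(1-p)D$. This follows from (9) if $p<1$, and is trivial if $p=1$. Since $m_i\ge p_i$ and $1/h_i\ge\pi_i/\gamma$,

$$c_u(T)=\frac m\gamma+\sum_im_i\Big(\frac1{h_i}-\frac{\pi_i}\gamma\Big)\ge\sum_i\Big[(1-p_i)\frac{\pi_iD}\gamma+p_i\Big(\frac1{h_i}-\frac{\pi_i}\gamma\Big)\Big].$$

Each summand is a convex combination of the two entries in the minimum, which gives the first inequality. The second follows from $\sum_i\pi_i=1$.

(c) Fix a set $B$ that does not contain $i_*$. Let $g_{ij}=1$ for distinct $i,j\notin B$, and $g_{ij}=\zeta$ for all other distinct pairs.

At $\zeta=0$, the agents of $B$ are isolated, and the others form a network with centralities $\pi_i/(1-\pi(B))$. Apply intensity one to $B$ once, and use the pulses of (a) on the remaining network. The error is strictly below $\epsilon$, and the cost is

$$\sum_{i\in B}\frac1{h_i}+\frac{(1-\pi(B))D}\gamma .$$

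By continuity of $V$, the same input works for small $\zeta>0$, where the network is connected. Taking $B=\{i\ne i_*:1/h_i\le\pi_iD/\gamma\}$ bounds the cost by $F(\epsilon)+\pi_{i_*}D/\gamma=F(\epsilon)+D/h_{i_*}$. ∎

Call agent $i$ *cost-effective* at accuracy $\epsilon$ if $\pi_ih_i>\gamma/(1+D)$.

**Corollary 2.** *On an undirected network whose cost-effective agents have total centrality $\alpha$,*

$$(1-\alpha)\frac{\log(1/\epsilon)}\gamma\le C^*(\epsilon)\le\frac{\log(1/\epsilon)}\gamma.$$

*Proof.* For every other agent, the minimum in Theorem 2(b) equals $\pi_iD/\gamma$. The upper bound is Theorem 2(a). ∎

Thus no choice of timing, targets or intensities saves more than a fraction $\alpha$ of the cost $D/\gamma$ of pulsing one agent and waiting.

*Remark 2 (The exponent in (9) is optimal).* Take $\pi(B)=\beta\in(0,1)$ in the construction for (c). That input has $m=\beta+(1-\beta)D$ and $p=\beta+(1-\beta)D/k$. Let $k\to\infty$ and then $D\to\infty$. We get $p\to\beta$ and $(1-p)D/m\to1$. So the exponent $m/(1-p)$ cannot be reduced by a constant factor near any value of $p$.

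*Remark 3 (Unknown susceptibilities).* Suppose that $V$ is known and the state is observed exactly, as in [1]. Suppose also that an upper bound on the $h_i$ is known and that $x_i(0)\ne d$ for all $i$. One arbitrarily small positive input then reveals $H$, through $V^{-1}x'(1)=(I-HU(1))x'(0)$. The upper bounds in Theorem 2 are then achievable online at arbitrarily small extra cost.

**Comparison with Related Work.** Take $N=1000$ agents of equal centrality and $\epsilon=10^{-3}$. Let ten agents have $h_i=1$ and the rest $h_i=0.01$. The feasibility condition of [1] asks for a budget of $SD\approx684{,}000$. The elementary bounds (3) give only $C^*\ge999$. Corollary 2 gives

$$6838\le C^*\le6908$$

on every undirected network with these data.

## V. DIRECTED AND TIME-VARYING NETWORKS

An arbitrarily small asymmetry can remove the factor $\log(1/\epsilon)$, even though it changes neither centralities nor susceptibilities.

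Let $k\ge2$ and $n\ge4k$ be integers, and place $N=kn$ agents on the ring $\mathbb Z_N$. Take

$$\Lambda=\tfrac12I,\qquad L=I-W,\qquad W_{i,i\pm1}=\tfrac12(1\pm\eta),\qquad0\le\eta\le1.$$

Let $h_i=1$ on the arc $B=\{0,\dots,n-1\}$ and $h_i=1/(1+D)$ elsewhere. For every $\eta$, the centrality is uniform and $\gamma=1/N$.

**Theorem 3 (A biased ring).** *If $\eta=0$, then $C^*(\epsilon)\ge(1-1/k)N\log(1/\epsilon)$. If $\eta>0$, there is an admissible input with $p=1/k$, $m=1+1/k$, cost $(1+1/k)N$, and*

$$\varepsilon_u(T)\le2k\exp\Big(-\frac{\eta N}{128k^3}\Big).$$

*In particular, for fixed $\eta>0$, $k$ and $\epsilon$, all sufficiently large $n$ give $(1-\epsilon)N\le C^*(\epsilon)\le(1+1/k)N$.*

*Proof.* The case $\eta=0$ is Corollary 2 with $\alpha=1/k$.

Let $\eta>0$ and $\tau=\lfloor(1-\frac1{2k})n/\eta\rfloor$. Apply intensity one on $B$ in rounds $1,1+\tau,\dots,1+k\tau=T$. This input has the stated $p$, $m$ and cost. If $Z$ zeroes the coordinates in $B$, then $f(T)=V(ZV^\tau)^kZ\mathbf 1$.

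The matrix $V=(2I-W)^{-1}=\sum_{l\ge0}2^{-l-1}W^l$ is the transition matrix of a random walk $X$ on $\mathbb Z$, reduced modulo $N$. So $\varepsilon_u(T)$ is at most the largest probability, over starting points, that $X_0,X_\tau,\dots,X_{k\tau}$ all avoid $B+N\mathbb Z$.

For $|s|\le1/4$, a step $\xi$ of the walk satisfies $\mathbb Ee^{s\xi}=1/(1-z)$, where $z=\cosh s-1+\eta\sinh s$. In this range,

$$|z|\le e^{|s|}-1\le1.2|s|,\qquad z-\eta s\le e^{|s|}-1-|s|\le0.55s^2.$$

Hence $\log\mathbb Ee^{s\xi}\le z+z^2\le\eta s+2s^2$. Chernoff's bound with $s=\pm\eta/(16k)$, together with $\tau\le n/\eta$, gives

$$\mathbb P\Big(|X_\tau-X_0-\eta\tau|>\frac n{4k}\Big)\le2\exp\Big(-\frac{\eta n}{128k^2}\Big).$$

Since $n\ge4k$, we have $(1-\frac3{4k})n\le\eta\tau\le(1-\frac1{2k})n$. Outside an event of probability at most $2k\,e^{-\eta n/(128k^2)}$, all $k$ increments $X_{j\tau}-X_{(j-1)\tau}$ therefore lie in $[(1-\frac1k)n,\,n]$.

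Such a path cannot avoid $B+N\mathbb Z$ at all the sampled times. The complement of this set consists of intervals of diameter $N-n-1$, with distance $n+1$ between neighbours. No increment is long enough to pass between intervals, while the total displacement is at least $(k-1)n=N-n$.

This proves the error bound. The last assertion follows from it and Theorem 2(a). ∎

*Remark 4 (Time-varying networks).* Theorem 1 also fails for undirected networks that change with time, even at fixed centrality. The construction imitates a counter-current heat exchanger.

Take $3n$ equally central agents, split into groups of sizes $n$ and $2n$. Apply intensity one to the second group. Then, for all pairs $(i,j)$ in lexicographic order, average agent $i$ of the first group with agent $j$ of the second. Their common error after this step satisfies

$$\theta(i,j)=\tfrac12\big(\theta(i,j-1)+\theta(i-1,j)\big),\qquad\theta(i,0)=1,\quad\theta(0,j)=0.$$

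By induction, $\theta(i,j)\le(3/2)^i(3/4)^j$. A second full intervention on the second group leaves error at most $(27/32)^n$, although $p=2/3$ and $m=4/3$. Each averaging step, and the identity, is a limit of matrices $V$ of connected undirected networks with uniform $\pi$. Such networks therefore come arbitrarily close to this error.

## VI. CONCLUSIONS

On a fixed undirected network, the worst-case error of an input with $p<1$ is at least $e^{-m/(1-p)}$, however the interventions are timed. When the cost-effective agents hold little centrality and the horizon is unrestricted, the coefficient $S$ in the budget of [1] can be lowered to $1/\max_i\pi_ih_i$, and essentially no further. On directed networks the logarithmic factor itself can disappear.

Two questions remain open. First, Theorem 2 locates the cost of the best undirected network only in the interval $[F-1/\gamma,\,F+D/h_{i_*}]$, and its upper bound may need long horizons. Second, the proof uses the resolvent form of $V$. We do not know whether (9) holds for every reversible stochastic matrix with nonnegative spectrum, which would cover lazy DeGroot updates.
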